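\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathsf{P}(\mathcal{S})}
\newcommand{\Tm}{\mathsf{T}_{\mu}}
\newcommand{\Op}{\mathsf{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{argmax}
\title{Vanishing irrationality in Bayesian Persuasion:\\ exact limit, iterated logarithms and selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
We consider Bayesian Persuasion with receivers whose choices are regularized by a Kullback-Leibler penalty of weight $\eps$. Duboscq and de Gournay proved that, under a nondegeneracy assumption, optimal signals converge along subsequences to optimal signals of the classical model. We remove the assumption and determine the optimal value up to $o(\eps)$. In every finite instance with $S$ states, it equals
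\[
\bar W^0-\eps\big(\kappa_1\log(1/\eps)+\kappa_2\log\log(1/\eps)+\dots+\kappa_{S-1}\log_{S-1}(1/\eps)+\kappa_S+o(1)\big),
\]
where $\log_k$ is the $k$-fold logarithm and $\bar W^0$ is the value of an explicit limit problem. The vectors $(\kappa_1,\dots,\kappa_{S-1})$ that occur are exactly the nonnegative ones. The set of optimal signals converges without extraction, and lies within Wasserstein distance $O(\eps\log(1/\eps))$ of the solutions of the limit problem. This rate is optimal. Under the original assumption, we compute $\kappa_1$ by linear programming and give a criterion that every limiting signal must minimize.
\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

In the Bayesian Persuasion model of Kamenica and Gentzkow \cite{KG}, a sender commits to a way of disclosing information, and receivers then act on their posterior beliefs. An optimal signal usually leaves some receiver exactly indifferent. The sender's payoff is therefore discontinuous at the very beliefs she wants to induce, and small departures from rationality matter.

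A standard model for such departures is the logit response \cite{MP}. For one receiver with two actions, the structure of optimal signals against it is described in \cite{FHT,FHTW}. Duboscq and de Gournay \cite{DG} use it as a regularization, of weight $\eps$, for problems with several receivers and private types. Their main convergence result \cite[Theorem 2]{DG} assumes that every prescribed action profile is the only admissible one at some belief. It states that regularized maximizers with a bounded number of messages converge, up to a subsequence, to a classical maximizer. It gives no rate and does not say which maximizer is reached. They also show that convergence of the values can fail without the assumption.

The closest quantitative results we know are those of Chen and Lin on approximate best responses. For one receiver, \cite[Example 2.1 and Theorem 3.1]{CL} bound the error on the value by $O(\eps\log(1/\eps))$, provided that each state has a unique optimal action and each action is optimal in some state. Their later work \cite{LC} relies instead on a positive inducibility gap. On the qualitative side, Lipnowski, Ravid and Shishkin \cite{LRS} study when the classical value is insensitive to tie-breaking. Gradwohl, Hu and Smorodinsky \cite{GHS} characterize this property and prove that it is equivalent to robustness to the receiver's preferences. Finally, the entropic penalization of a linear program is well understood, and its solutions converge exponentially fast \cite{CSM,Weed}. Here the penalty is borne by the receivers and not by the optimizer, and the behavior is different.

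In this work, we describe the limit $\eps\to0$ in the model of \cite{DG} for arbitrary utilities. Our main result is an expansion of the optimal value up to $o(\eps)$. It shows that the error is either $O(\eps)$ or asymptotic to a positive multiple of $\eps\log_k(1/\eps)$, for some $k$ smaller than the number of states. Each of these rates occurs, even under the assumption of \cite{DG}. Informally, the sender makes a costly mistake rare by moving a posterior over a distance $\eps\log(1/\eps)$. This move may create a stake of the same size in a second decision, which she protects by a move of size $\eps\log\log(1/\eps)$, and so on. Each step uses one dimension of the space of beliefs.

Section \ref{sec:setting} recalls the model. Section \ref{sec:results} states the results: the limit problem, the expansion of the value (Theorem \ref{thm:value}), the convergence of all maximizers with a rate (Theorem \ref{thm:max}), and the selection criterion (Theorem \ref{thm:select}). Section \ref{sec:examples} gives examples, which establish the sharpness claims. The remaining proofs are in Section \ref{sec:proofs}.

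\section{Setting of the problem}\label{sec:setting}

\subsection{Notations and preliminaries}

We write $\mathsf P(\mathcal E)$ for the probability measures on $\mathcal E$. The set $\mathcal S$ of states has $S\ge2$ elements, and $\PS$ is viewed as a subset of $\R^S$. Vectors carry the supremum norm $|\cdot|$. The associated $1$-Wasserstein distance $d_1$ metrizes weak convergence on $\mathsf P(\PS)$. We set $\log_0\beta=\beta$ and $\log_{k+1}\beta=\log(\log_k\beta)$. The letters $c$ and $C$ denote positive constants that may depend on the instance but not on $\eps$. For a belief $\nu$ and a small $h\in\R_+^S$, we define the perturbed belief
\[
\nu[h]=\Big(1-\sum_s h_s\Big)\nu+h .
\]
We often use Hoffman's bound \cite{Hoffman}: for each matrix $N$ there is $C$ such that, whenever $\{z:Nz\le w\}$ is nonempty, every $z$ lies within $C|(Nz-w)_+|$ of this set.

\subsection{Agents and variables}

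All sets of agents, types and actions are finite. The common prior $\mu$ has full support, which is no restriction since states of probability zero can be deleted. Receiver $\ell$ has a type $t_\ell$, picks an action $a_\ell\in\mathcal A_\ell$ and earns $u_{t_\ell}(s,a_\ell)$. His irrational strategy $\lambda_\ell\in\mathsf P(\mathcal A_\ell)$ has full support. The profile of types $t$ has law $\eta$ and is independent of the state. The sender earns $v(s,a)$, and her message is public.

A \emph{plan} $b=(b_{\ell,t_\ell})$ assigns an action to every type of every receiver. We denote by $\B$ the set of plans and put
\begin{gather*}
U_b(s)=\sum_{\ell,t_\ell}u_{t_\ell}(s,b_{\ell,t_\ell}),\qquad \lambda_b=\prod_{\ell,t_\ell}\lambda_\ell(b_{\ell,t_\ell}),\\
V_b(s)=\sum_t\eta(t)\,v\big(s,(b_{\ell,t_\ell})_\ell\big).
\end{gather*}

\subsection{The receivers' problem}

An action is admissible at $\nu$ if it maximizes the expected utility of its receiver. A plan consists of admissible actions exactly when it belongs to $\B^\star(\nu)=\argmax_b\ip{U_b}{\nu}$. We define the regret of $b$ and the polytope on which $b$ is admissible by
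\[
r_b(\nu)=\max_{b'}\ip{U_{b'}-U_b}{\nu},\qquad \mathcal C_b=\{\nu\in\PS:r_b(\nu)=0\}.
\]
Let $\mathcal A_t^\star(\nu)$ be the set of admissible action profiles for the types $t$. With favorable and with adverse tie-breaking, the sender gains respectively
\[
W(\nu)=\sum_t\eta(t)\max_{a\in\mathcal A^\star_t(\nu)}\ip{v(\cdot,a)}{\nu},\qquad W^-(\nu)=\min_{b\in\B^\star(\nu)}\ip{V_b}{\nu}.
\]
The function $W$ is upper semicontinuous, and $\ip{V_b}{\nu}\le W(\nu)$ for all $b\in\B^\star(\nu)$.

In the regularized model, each receiver chooses a mixed action $\theta$ that maximizes his expected utility minus $\eps\,\mathrm{KL}(\theta\,|\,\lambda_\ell)$. The solution is a logit law, and the product of these laws is a logit law on plans. For a nonempty $\mathcal E\subset\B$, $b\in\mathcal E$ and $x\in\R^S$, let
\[
\theta^{\mathcal E}_b(x)=\frac{\lambda_be^{\ip{U_b}{x}}}{\sum_{b'\in\mathcal E}\lambda_{b'}e^{\ip{U_{b'}}{x}}},\qquad f^{\mathcal E}(x)=\sum_{b\in\mathcal E}\theta_b^{\mathcal E}(x)V_b .
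\]
We drop the superscript when $\mathcal E=\B$. The regularized gain of the sender is then
\[
W^\eps(\nu)=\ip{f(\nu/\eps)}{\nu}.
\]
With $\lambda_{\min}=\min_b\lambda_b$, we have
\begin{equation}\label{eq:weights}
\lambda_{\min}\,e^{-r_b(\nu)/\eps}\le\theta_b(\nu/\eps)\le\lambda_{\min}^{-1}\,e^{-r_b(\nu)/\eps}.
\end{equation}
We also note that, for $h\in\R^S_+$ and all small $\delta>0$,
\begin{equation}\label{eq:lex}
\B^\star(\nu[\delta h])=\argmax_{b\in\B^\star(\nu)}\ip{U_b}{h}.
\end{equation}

\subsection{The sender's problem and its concavification}

A signal is an element of $\Tm=\{\tau\in\mathsf P(\PS):\int\nu\,d\tau(\nu)=\mu\}$. For a bounded Borel function $H$ on $\PS$, let $\hat H(\mu)=\sup_{\tau\in\Tm}\int H\,d\tau$. We write $\bar W^\star$, $\bar W^-$ and $\bar W^\eps$ for this value when $H$ is $W$, $W^-$ and $W^\eps$. The sets of maximizers for $W$ and $W^\eps$ are denoted by $\Op^\star$ and $\Op^\eps$. They are nonempty and compact.

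A \emph{price} of $H$ is a vector $y\in\R^S$ such that $\ip y\cdot\ge H$ on $\PS$ and $\ip y\mu=\hat H(\mu)$. Prices exist, because the concave function $\hat H$ has a supergradient at the interior point $\mu$; see \cite{DK} for this duality. If $|H|\le\max|v|$, then each coordinate of a price is at least $-\max|v|$, and $\ip y\mu\le\max|v|$. All such prices thus lie in one cube $Q$. In particular,
\begin{equation}\label{eq:dual}
\bar W^\eps=\min_{y\in Q}\Big(\ip y\mu+\max_{\nu\in\PS}\big(W^\eps(\nu)-\ip y\nu\big)\Big).
\end{equation}

Written in terms of plans, Assumption 1 of \cite{DG} gives the following condition. We impose it only where we say so.

\begin{assumption}\label{asm}
For every $\nu$ there are $b\in\B^\star(\nu)$ and $\tilde\nu\in\PS$ such that $\ip{V_b}{\nu}=W(\nu)$ and $\B^\star(\tilde\nu)=\{b\}$.
\end{assumption}

\section{Main results}\label{sec:results}

\subsection{On the limit problem}

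The pointwise limit of $W^\eps$ breaks ties according to $\lambda$. It is not the relevant limit, because the sender can alter the way a tie is broken by moving a belief over a distance of order $\eps$. This leads us to define
\begin{equation}\label{eq:W0}
W^0(\nu)=\sup_{h\in\R_+^S}\ip{f^{\B^\star(\nu)}(h)}{\nu}.
\end{equation}

\begin{lemma}\label{lem:gamma}
For every $\nu\in\PS$ and $h\in\R^S_+$,
\[
\limsup_{(\eps,\nu')\to(0,\nu)}W^\eps(\nu')=W^0(\nu),\qquad \lim_{\eps\to0}W^\eps(\nu[\eps h])=\ip{f^{\B^\star(\nu)}(h)}{\nu}.
\]
The function $W^0$ is upper semicontinuous and $W^-\le W^0\le W$. Under Assumption \ref{asm}, $W^0=W$.
\end{lemma}

Let $\bar W^0$ and $\Op^0$ be the value and the set of maximizers of $\int W^0d\tau$ on $\Tm$. The next lemma reduces this problem to a finite linear program. It also controls the distance to $\Op^0$ of any signal, optimal or not.

\begin{lemma}\label{lem:stab}
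We have $\bar W^\eps\to\bar W^0$, and every limit point of prices of $W^\eps$, as $\eps\to0$, is a price of $W^0$. Some element of $\Op^0$ is supported on vertices of the polytopes $\mathcal C_b$. Moreover, there are $c,C>0$ such that, for all $\eps>0$ and $\tau\in\Tm$,
\begin{equation}\label{eq:stab}
c\,d_1(\tau,\Op^0)\le\bar W^0-\int W^\eps d\tau+C\eps .
\end{equation}
\end{lemma}

We can now say exactly when the regularization recovers the classical value.

\begin{corollary}\label{cor:iff}
We have $\bar W^\eps\to\bar W^\star$ if and only if $\bar W^-=\bar W^\star$. In that case, $\Op^0\subset\Op^\star$.
\end{corollary}

This condition does not involve $\lambda$. For one receiver with one type, it is the robustness to tie-breaking studied in \cite{LRS,GHS}.

\subsection{On the value}

The following theorem is our main result.

\begin{theorem}\label{thm:value}
For every instance with $S$ states, there are $\kappa_1,\dots,\kappa_{S-1}\ge0$ and $\kappa_S\in\R$ such that, as $\eps\to0$,
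\begin{equation}\label{eq:expansion}
\bar W^\eps=\bar W^0-\eps\sum_{k=1}^{S-1}\kappa_k\log_k(1/\eps)-\kappa_S\,\eps+o(\eps).
\end{equation}
Conversely, for every prior of full support, each $(\kappa_1,\dots,\kappa_{S-1})\in\R_+^{S-1}$ arises from an instance that satisfies Assumption \ref{asm}.
\end{theorem}

The number of terms does not depend on the numbers of receivers, types or actions. Intermediate rates, such as $\eps\sqrt{\log(1/\eps)}$, never occur.

\subsection{On the maximizers}

\begin{theorem}\label{thm:max}
For every instance, the sets $\Op^\eps$ converge as $\eps\to0$, in the Hausdorff distance associated with $d_1$, to a nonempty compact set $\Op^{\lim}\subset\Op^0$. For small $\eps$,
\[
\sup_{\tau\in\Op^\eps}d_1(\tau,\Op^0)\le C\eps\Big(1+\sum_{k=1}^{S-1}\kappa_k\log_k(1/\eps)\Big)=O\big(\eps\log(1/\eps)\big).
\]
\end{theorem}

Under Assumption \ref{asm} we have $\Op^0=\Op^\star$, so Theorem \ref{thm:max} contains \cite[Theorem 2]{DG} for the Kullback-Leibler penalty. The order $\eps\log(1/\eps)$ is attained in Section \ref{ex:judge}.

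It remains to locate $\Op^{\lim}$. We do so under Assumption \ref{asm}, in the spirit of asymptotic development by $\Gamma$-convergence \cite{AB}. Let $\mathcal Y$ be the set of prices of $W$, and let $\G(\nu)=\{b\in\B^\star(\nu):\ip{V_b}{\nu}=W(\nu)\}$. Given $y\in\mathcal Y$, we call $\nu$ a \emph{contact point} if $\ip y\nu=W(\nu)$. Every $\tau\in\Op^\star$ is concentrated on contact points. At such a point, let $\chi(\nu,y)$ be the minimum of $\ip{y-V_b}{h}$ over the pairs $(b,h)$ with $b\in\G(\nu)$ and
\begin{equation}\label{eq:margin}
h\in\R^S_+,\qquad \ip{U_b-U_{b'}}{h}\ge\mathbf 1_{\{b'\notin\G(\nu)\}}\quad\text{for all }b'\in\B^\star(\nu).
\end{equation}
Elsewhere, set $\chi(\nu,y)=+\infty$. Thus $\chi$ is the least cost, at the price $y$, of a unit margin against the admissible plans that hurt the sender. It is computed by finitely many linear programs. Finally, put
\[
\Xi(\tau)=\sup_{y\in\mathcal Y}\int\chi(\nu,y)\,d\tau(\nu).
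\]

\begin{theorem}\label{thm:select}
Under Assumption \ref{asm}, $\kappa_1=\min_{\tau\in\Op^\star}\Xi(\tau)$, and every element of $\Op^{\lim}$ attains this minimum. In particular, if the minimizer is unique, every family of regularized maximizers converges to it.
\end{theorem}

\subsection{Numerical considerations}

Very small values of $\eps$ make gradient methods unreliable \cite[Sections 3.3 and 4.2.3]{DG}. Theorem \ref{thm:value} permits a Richardson extrapolation whose weights are the same for all instances. Indeed, $\log_k(\beta/2)=\log_k\beta+o(1)$ for $k\ge2$, so substitution in \eqref{eq:expansion} gives
\[
4\bar W^{\eps}-4\bar W^{2\eps}+\bar W^{4\eps}=\bar W^0+o(\eps).
\]

\section{Examples}\label{sec:examples}

\subsection{Sharpness of Theorem \ref{thm:value}}\label{ex:sharp}

We prove here the converse part of Theorem \ref{thm:value}. Let $n=S-1$ and $c_1,\dots,c_n\ge0$. States and receivers are both labeled $0,\dots,n$. Each receiver has one type, two actions Yes and No, and a uniform irrational strategy. The action No is worth $0$. The action Yes is worth $\mathbf 1_{\{s=k\}}$ to receiver $k\ge1$, and $1-2\cdot\mathbf 1_{\{s=0\}}$ to receiver $0$. The sender has utility
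\[
v(s,a)=-\mathbf 1_{\{s<n,\ a_{s+1}=\mathrm{No}\}}-\mathbf 1_{\{s=0,\ a_0=\mathrm{Yes}\}}-\sum_{k=1}^nc_k\mathbf 1_{\{s=k,\ a_0=\mathrm{No}\}}.
\]
For receivers $1,\dots,n$, Yes is always admissible and is weakly preferred by the sender. Each of the two plans in which they all say Yes is the only admissible plan at some interior belief. Hence Assumption \ref{asm} holds. Full revelation gives $\bar W^0=\bar W^\star=0$.

Put $\beta=1/\eps$, $x=\beta\nu$, $\varsigma(z)=1/(1+e^z)$ and $q=\varsigma(\beta-2x_0)$. Then
\begin{equation}\label{eq:loss}
-\beta W^\eps(\nu)=\sum_{k=1}^nx_{k-1}\varsigma(x_k)+(1-q)x_0+q\sum_{k=1}^nc_kx_k .
\end{equation}
Define functions on $\R_+$ by $m_{n+1}=0$ and
\[
m_k(z)=\inf_{\xi\ge0}\big(z\varsigma(\xi)+g_k(\xi)\big),\qquad g_k(\xi)=c_k\xi+m_{k+1}(\xi).
\]
Each $m_k$ is concave, nondecreasing and $\frac12$-Lipschitz, and vanishes at $0$. For $z\ge1$ we have $m_k(z)=g_k(\log z)+O(1)$. The upper bound comes from $\xi=\log z$. For the lower bound, we use the monotonicity of $g_k$ if $\xi\ge\log z$. If $\xi=\log z-\rho$ with $\rho>0$, the quantity minimized is at least $e^\rho/2-C\rho+g_k(\log z)$. By induction,
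\[
m_1(\beta)=\sum_{k=1}^nc_k\log_k\beta+O(1).
\]

The right side of \eqref{eq:loss} is at least $q\,m_1(x_0)+(1-q)x_0\ge m_1(x_0)\ge\nu(0)m_1(\beta)$. Therefore $-\beta\bar W^\eps\ge\mu(0)m_1(\beta)$.

For the opposite bound, we use two messages. The first induces the belief $\nu$ with $x_k=\log_k\beta$ for all $k\ge1$, and has probability $\mu(0)/\nu(0)=\mu(0)+O(\log\beta/\beta)$. At this belief, \eqref{eq:loss} equals $\sum_kc_k\log_k\beta+O(1)$. The second posterior converges to $\mu(\cdot\,|\,s\ge1)$, so \eqref{eq:loss} is exponentially small there. We conclude that $\kappa_k=\mu(0)c_k$ for $1\le k\le n$.

\subsection{A limit that depends on the irrational strategy}

Take two states, $\mu=(1/2,1/2)$, and one receiver with three actions $a_-,a_0,a_+$. Their utility vectors are $(1,-1)$, $(0,0)$, $(-1,1)$ and their weights are $\lambda_-,\lambda_0,\lambda_+$. The sender earns $1$ from $a_0$ and $0$ otherwise. The action $a_0$ is admissible only at $\mu$, so
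\[
\bar W^0=\sup_{z\in\R}\frac{\lambda_0}{\lambda_0+\lambda_-e^{-z}+\lambda_+e^{z}}=\frac{\lambda_0}{\lambda_0+2\sqrt{\lambda_-\lambda_+}} .
\]
This lies strictly between $\bar W^-=0$ and $\bar W^\star=1$. If $\lambda_-\ne\lambda_+$, it also exceeds the value $\lambda_0$ obtained by breaking ties according to $\lambda$.

\subsection{The judge and prosecutor example}\label{ex:judge}

In this example from \cite{KG}, a belief is the probability $x$ of guilt, and the prior is $0.3$. The judge's gain from convicting rather than acquitting is $2x-1$, and the prosecutor earns $1$ from a conviction. The only price is $y=(0,2)$, and the only classical maximizer is $\tau^\star=0.4\,\delta_0+0.6\,\delta_{1/2}$. We find $\chi(0,y)=0$ and $\chi(1/2,y)=1$, so $\kappa_1=0.6$ for every $\lambda$.

Let $\alpha=\eps\log(1/\eps)$ and $\tau\in\Op^\eps$. We claim that $d_1(\tau,\tau^\star)>\alpha/20$ for small $\eps$. Otherwise, by Markov's inequality, $\tau$ gives mass at least $0.4$ to $\{|x-1/2|\le\alpha/4\}$. There the judge acquits with probability at least $c\sqrt\eps$, so $2x-W^\eps(x)\ge c\sqrt\eps-\alpha/2$. At every $x$, \eqref{eq:weights} gives $2x-W^\eps(x)\ge(2x-1)W^\eps(x)\ge-C\eps$. Integrating, we get $\bar W^\star-\bar W^\eps\ge c'\sqrt\eps$ with $c'>0$, which contradicts Theorem \ref{thm:value}. The order $\eps\log(1/\eps)$ in Theorem \ref{thm:max} is thus optimal.

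\subsection{Selection among classical maximizers}

Take two states, and let $x$ be the probability of the second one, with prior $1/4$. One receiver has three actions, of expected utilities $0$, $x-1/2$ and $2x-5/4$. They give the sender $0$, $1/2$ and $3/4$. The only price is $y=(0,1)$, and $\Op^\star$ is the segment with endpoints
\[
\tfrac12\delta_0+\tfrac12\delta_{1/2}\qquad\text{and}\qquad\tfrac23\delta_0+\tfrac13\delta_{3/4}.
\]
Here $\chi(0,y)=0$ and $\chi(1/2,y)=\chi(3/4,y)=1$. By Theorem \ref{thm:select}, $\kappa_1=1/3$ and all regularized maximizers converge to the second endpoint, whatever $\lambda$ is.

\section{Conclusion}

We have identified the limit of the regularized persuasion problem in every finite instance, expanded its value up to $o(\eps)$, and found all possible coefficients of the logarithmic terms. The maximizers converge at a rate that is optimal in general and, under Assumption \ref{asm}, obey an explicit selection criterion. These results concern the Kullback-Leibler penalty and a fixed instance. We give formulas for $\bar W^0$ and, under Assumption \ref{asm}, for $\kappa_1$. In general, our proof establishes the existence of the other coefficients without computing them.

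\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:gamma}}

As $(\eps,\nu')\to(0,\nu)$, the mass that $\theta(\nu'/\eps)$ puts outside $\B^\star(\nu)$ tends to $0$ by \eqref{eq:weights}. Hence
\[
W^\eps(\nu')=\ip{f^{\B^\star(\nu)}(\nu'/\eps)}{\nu}+o(1)\le W^0(\nu)+o(1).
\]
The function $f^{\B^\star(\nu)}$ is invariant under translation by multiples of $\nu$. Its value at $\nu[\eps h]/\eps$ is therefore its value at $h$. Both limits follow, and an upper limit of this form is upper semicontinuous in $\nu$. The bounds $W^-\le W^0\le W$ are immediate from \eqref{eq:W0}. Under Assumption \ref{asm}, we take $h=\rho\tilde\nu$ and let $\rho\to\infty$ to obtain $W^0(\nu)=W(\nu)$.

\subsection{Proof of Lemma \ref{lem:stab}}

\subsubsection{A pointwise bound}

Let $F$ range over the nonempty faces of the polytopes $\mathcal C_b$, and let $\nu_F$ be the average of the vertices of $F$. Consider the feasible and bounded linear program
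\[
\max\Big\{\sum_Fp_FW^0(\nu_F):\ p\ge0,\ \sum_Fp_F\nu_F=\mu\Big\}.
\]
By strict complementarity \cite{GT}, it has a solution $p$ and a dual solution $y$ such that $\ip y{\nu_F}\ge W^0(\nu_F)$ for all $F$, with equality exactly when $p_F>0$. We call these faces \emph{tight} and denote their union by $\mathcal K$. We claim that
\begin{equation}\label{eq:pointwise}
W^\eps(\nu)\le\ip y\nu-c\dist(\nu,\mathcal K)+C\eps\qquad\text{for all }\nu\in\PS,\ \eps>0.
\end{equation}

Choose $b$ with $\nu\in\mathcal C_b$. By barycentric subdivision, $\nu$ is a convex combination $\sum_jq_j\nu_{F_j}$, where the $F_j$ form a chain of faces of $\mathcal C_b$. Every regret is linear and nonnegative on $\mathcal C_b$. So each $b'\notin\B^\star(\nu_{F_j})$ satisfies $r_{b'}(\nu)\ge q_jr_{b'}(\nu_{F_j})\ge cq_j$. By \eqref{eq:weights}, and by \eqref{eq:W0} with $h=\nu/\eps$,
\[
\ip{f(\nu/\eps)}{\nu_{F_j}}\le W^0(\nu_{F_j})+Ce^{-cq_j/\eps}.
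\]
We multiply by $q_j$ and sum over $j$. Since $q_je^{-cq_j/\eps}\le C\eps$, we get
\[
W^\eps(\nu)\le\sum_jq_jW^0(\nu_{F_j})+C\eps\le\ip y\nu-c\pi+C\eps,
\]
where $\pi$ is the total weight of the $F_j$ that are not tight. The tight $F_j$, if there are any, all lie in the largest of them. Hence $\dist(\nu,\mathcal K)\le\pi$, which proves \eqref{eq:pointwise}.

\subsubsection{The limit problem}

By \eqref{eq:pointwise} and Lemma \ref{lem:gamma}, $W^0\le\ip y\cdot$. Since $p$ defines a signal of value $\ip y\mu$, we have $\bar W^0=\ip y\mu$. Integrating \eqref{eq:pointwise} gives $\bar W^\eps\le\bar W^0+C\eps$. Suppose that prices $y^\eps\in Q$ of $W^\eps$ converge to $y'$ along a sequence $\eps\to0$. The second limit in Lemma \ref{lem:gamma} gives $\ip{y'}\cdot\ge W^0$, so $\bar W^\eps\to\ip{y'}\mu\ge\bar W^0$ along this sequence. It follows that $y'$ is a price of $W^0$ and, by compactness of $Q$, that $\bar W^\eps\to\bar W^0$.

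Let $F$ be tight. On its relative interior, $\B^\star$ is constant, so $W^0$ is convex by \eqref{eq:W0}. The convex function $W^0-\ip y\cdot$ is nonpositive there and vanishes at $\nu_F$. It therefore vanishes on the relative interior, and on all of $F$ by upper semicontinuity. Thus every signal supported on $\mathcal K$ is in $\Op^0$, and the vertices of tight faces are tight. Splitting each $\nu_F$ with $p_F>0$ among the vertices of $F$ gives a maximizer supported on vertices. We also see that $\conv\mathcal K=\conv\{\nu_F:p_F>0\}$, so $\mu$ is in the relative interior of $\conv\mathcal K$.

\subsubsection{Distance to the maximizers}

Let $\tau\in\Tm$ and $\Delta=\int\dist(\nu,\mathcal K)\,d\tau$. By \eqref{eq:pointwise}, $c\Delta$ is at most the right side of \eqref{eq:stab}. Let $\tau'$ be the image of $\tau$ under a measurable nearest-point map onto $\mathcal K$, and let $\mu'$ be its mean. Then $d_1(\tau,\tau')\le\Delta$ and $|\mu-\mu'|\le\Delta$. If $\mu'=\mu$, we are done.

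Otherwise we add a counterweight, as in the proof of \cite[Lemma 5]{DG}. For a fixed $\rho>0$, the point $\mu''=\mu+\rho(\mu-\mu')/|\mu-\mu'|$ lies in $\conv\mathcal K$. It is thus the mean of some $\tau''$ supported on $\mathcal K$. We have $\mu=(1-q)\mu'+q\mu''$ with $0\le q\le\Delta/\rho$. The signal $(1-q)\tau'+q\tau''$ is in $\Op^0$, at distance at most $\Delta+\Delta/\rho$ from $\tau$.

\subsection{Proof of Corollary \ref{cor:iff}}

Since $\bar W^-\le\bar W^0\le\bar W^\star$, the condition is sufficient. Suppose now that $\bar W^0=\bar W^\star$. As $W^0\le W$, every $\tau\in\Op^0$ belongs to $\Op^\star$, and $W^0=W$ holds $\tau$-almost everywhere. Choose such a $\tau$ with finite support, and let $\nu$ be one of its atoms.

A plan $b$ that maximizes $\ip{U_b}h$ on $\B^\star(\nu)$ has weight at least $\lambda_{\min}$ under $\theta^{\B^\star(\nu)}(h)$. Hence
\[
0\le\lambda_{\min}\big(W(\nu)-\ip{V_b}\nu\big)\le W(\nu)-\ip{f^{\B^\star(\nu)}(h)}\nu .
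\]
The right side can be made arbitrarily small and $\B$ is finite. So, for some $h\in\R^S_+$, all these plans satisfy $\ip{V_b}\nu=W(\nu)$. By \eqref{eq:lex}, $W^-(\nu[\delta h])\to W(\nu)$ as $\delta\downarrow0$. A price $y$ of $W^-$ therefore satisfies $\ip y\nu\ge W(\nu)$ at each atom of $\tau$. Averaging gives $\bar W^-\ge\bar W^\star$.

\subsection{Proof of Theorem \ref{thm:value}}

We first show that, up to $O(\eps)$, the inner maximum in \eqref{eq:dual} is a maximum of finitely many combinations of iterated logarithms, uniformly in $y$. This turns \eqref{eq:dual} into a perturbed matrix game, whose value we then expand. The first step is an induction on dimension, within a class of sets that is stable under limits. O-minimality was used in \cite{BGV} to prove convergence of values of games, and our change of variables is the one used for logarithmic limit sets in \cite{Ales}.

\subsubsection{Tame sets}

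Let $\R_{\exp}$ be the ordered real field with the exponential. Let $\R_{\mathrm{pow}}$ be the ordered real field with all the functions $q\mapsto q^\gamma$ on $(0,\infty)$, $\gamma\in\R$. A set or function is definable in one of these structures if it is given by a first-order formula with real parameters. Both structures are o-minimal \cite{Wilkie,Miller}. We use the following facts, of which the first two hold in both structures \cite{vdD}.
\begin{itemize}
\item[(F1)] A bounded definable function on a half-line $(a,\infty)$ has a limit at $+\infty$. A definable subset of $\R$ that is unbounded above contains such a half-line.
\item[(F2)] The dimension of definable sets is monotone and invariant under definable bijections. Sets of dimension at most $0$ are finite, and $\dim(\overline E\setminus E)<\dim E$ for nonempty $E$.
\item[(F3)] Let $g:E\times(0,\infty)\to\R$ be definable in $\R_{\mathrm{pow}}$. There is a finite set $\Gamma\subset\R$ such that, for each $z\in E$, either $g(z,q)=0$ for large $q$, or $g(z,q)/q^\gamma$ has a finite nonzero limit as $q\to\infty$ for some $\gamma\in\Gamma$. See \cite{Miller} and \cite[Section 4]{DM}. In particular, definable functions of one variable grow at most polynomially.
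\end{itemize}
From now on, ``definable'' refers to $\R_{\mathrm{pow}}$ unless we say otherwise. A set $X\subset\R^n\times\R^m$ of pairs $(x,f)$ is \emph{tame} if $f$ is bounded on $X$ and the set
\[
\{(e^{x_1},\dots,e^{x_n},f):(x,f)\in X\}
\]
is definable. We write $\dim X$ for the dimension of this set. Linear maps and linear inequalities in $x$ preserve tameness, and injective linear maps preserve dimension.

\begin{lemma}\label{lem:limit}
Let $(X_r)_{r\in\R}$ be a family of sets such that $\{((r,x),f):(x,f)\in X_r\}$ is tame of dimension at most $d$. There are $c>0$ and a tame set $X_\infty$, possibly empty and of dimension at most $d-1$, with the following property. For large $r$, each point $(x,f)$ with $|x|\le cr$ in one of the sets $X_r$, $X_\infty$ lies within $e^{-cr}$ of a point of the other.
\end{lemma}

\begin{proof}
We use the metric $\mathsf d((x,f),(x',f'))=\max(|x-x'|,\log(1+|f-f'|))$. The function $e^{\mathsf d}$ is definable in exponential coordinates, and the usual distance is at most $e^{\mathsf d}-1$. The functions $\Delta_r(z)=\min(1,\mathsf d(z,X_r))$ converge pointwise as $r\to\infty$, by (F1). They are $1$-Lipschitz, so the convergence is locally uniform. Let $X_\infty$ be the zero set of the limit, which is tame. In the coordinates $(e^{-r},e^x,f)$, the set $X_\infty$ lies at $e^{-r}=0$ in the closure of the total space of the family, and outside that space. By (F2), $\dim X_\infty\le d-1$.

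Let $E(R,r)$ be the supremum, truncated at $1$, of the $\mathsf d$-distances from points with $|x|\le R$ in one of $X_r,X_\infty$ to the other set. It is $0$ if there is no such point. For fixed $R$, we have $E(R,r)\to0$ as $r\to\infty$. For points of $X_\infty$ this is the locally uniform convergence. For points of $X_r$ it follows by compactness, since every limit of points $z_j\in X_{r_j}$ with $r_j\to\infty$ is in $X_\infty$.

Now $e^{E(R,r)}-1$ is a definable function of $(e^R,e^r)$. By (F3), there is $c_0>0$, independent of $R$, such that $e^{E(R,r)}-1\le e^{-c_0r}$ for all $r>r_0(R)$. Take the least such $r_0(R)\ge0$. Then $e^{r_0(R)}$ is a definable function of $e^R$, so $r_0(R)\le NR$ for some $N>0$ and all large $R$. It suffices to take $c<\min(c_0,1/N)$ and $R=cr$.
\end{proof}

Let $Y$ be tame and $\omega\in\R^n$. We apply Lemma \ref{lem:limit} to $X_r=\{(h,f):(r\omega+h,f)\in Y\}$, passing from $X_r$ to $X_\infty$ and then to $X_{r'}$. This gives $c_\omega>0$ such that, whenever $\rho=\min(r,r')$ is large,
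\begin{equation}\label{eq:slide}
\begin{gathered}
(r\omega+h,f)\in Y\ \text{ and }\ |h|\le c_\omega\rho\\
\Longrightarrow\quad(r'\omega+h,f)\text{ is within }e^{-c_\omega\rho}\text{ of a point of }Y.
\end{gathered}
\end{equation}

\subsubsection{Near-maximizers of logarithmic size}

\begin{lemma}\label{lem:descent}
Let $Y\subset\R^n\times\R^n$ be tame and let $Q\subset\R^n$ be bounded. There is $K$, depending only on $Y$ and $Q$, with the following property. Let $y\in Q$, let $\phi$ be $\Lambda$-Lipschitz with $\Lambda\ge2$, and put $J(x,f)=\ip x{f-y}-\phi(f)$. Suppose that, for some $M$ and $R$, we have $J\le M$ on $Y\cap\{|x|\le3R\}$ and $J\ge M-4$ at a point of $Y\cap\{|x|\le R\}$. Then $J\ge M-K$ at a point of $Y\cap\{|x|\le K\log\Lambda\}$.
\end{lemma}

\begin{proof}
Cover the unit sphere by finitely many open balls, with centers $\omega$ on the sphere and radii $\min(1/4,c_\omega/2)$. Let $c$ be the least of the corresponding $c_\omega/2$. Consider $(x,f)\in Y$ with $K\log\Lambda<r=|x|\le R$, where $K$ is large, and let $\Delta=M-J(x,f)\ge0$. Choose a ball that contains $x/r$, with center $\omega$. By \eqref{eq:slide}, both $(x+R\omega,f)$ and $(x-r\omega/2,f)$ lie within $e^{-cr}$ of points of $Y$.

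With $f$ fixed, $J$ is affine in the direction $\omega$, with slope $\gamma=\ip\omega{f-y}$. The first of the two points of $Y$ has $|x|\le3R$, so
\[
R\gamma\le\Delta+C(R+\Lambda)e^{-cr}.
\]
The second one, $(x',f')$, has $|x'|\le3r/4+1\le4r/5$. Its deficit $\Delta'=M-J(x',f')$ satisfies
\[
\Delta'\le\Delta+\frac{r\gamma}2+C(r+\Lambda)e^{-cr}\le\Big(1+\frac r{2R}\Big)\Delta+C'(r+\Lambda)e^{-cr}.
\]
Since $r>K\log\Lambda\ge K\log2$, the last term is at most $1/r$ when $K$ is large.

We start from the given point and repeat this step until $|x|\le K\log\Lambda$. The successive radii $r_j$ shrink by a factor of at most $4/5$. Hence $\sum_jr_j/(2R)\le5/2$ and, for large $K$, $\sum_j1/r_j\le1$. The final deficit is at most $5e^{5/2}$, which we may assume is at most $K$.
\end{proof}

\subsubsection{The induction on dimension}

A \emph{ladder from $\beta$} is a finite sequence with $\beta_0=\beta$ and $\log\beta_{k-1}\le\beta_k\le2\log\beta_{k-1}$ for $k\ge1$. The basic example is $\beta_k=\log_k\beta$. The other ladders will give the signs of the coefficients.

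\begin{lemma}\label{lem:main}
Let $X\subset\R^n\times\R^n$ be tame of dimension at most $d$, and let $Q\subset\R^n$ be bounded and nonempty. Let $\varphi$ be a linear form in $x$, unbounded on $X$, such that $|x|\le C_0\varphi(x)$ on $X$ for some $C_0>0$. Put
\[
\Psi(\beta,y)=\sup\{\ip x{f-y}:(x,f)\in X,\ \varphi(x)=\beta\}.
\]
There are $C$ and finitely many tuples $(m_{i,0},\dots,m_{i,d-1})$ of affine functions such that, for all large $\beta$, all $y\in Q$ and all ladders from $\beta$,
\begin{align}
\Psi(\beta,y)&\ge\max_i\sum_{k=0}^{d-1}m_{i,k}(y)\,\beta_k-C,\label{eq:low}\\
\Psi(\beta,y)&\le\max_i\sum_{k=0}^{d-1}m_{i,k}(y)\log_k\beta+C.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
By (F1), $\Psi$ is finite for large $\beta$. We argue by induction on $d$, for all $n$ at once. If $d=0$, then $X$ is finite and the hypothesis on $\varphi$ cannot hold. Let $d\ge1$. Below, constants and thresholds on $\beta$ are uniform in $y\in Q$.

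\emph{Step 1: localization.} Fix $\omega$ in the compact set $\Sigma=\{\omega:\varphi(\omega)=1,\ |\omega|\le C_0\}$, and let $\delta>0$ be small, depending on $\omega$. Call $(\beta,y)$ \emph{local} if some $(x,f)\in X$ satisfies
\[
\varphi(x)=\beta,\qquad|x/\beta-\omega|<\delta,\qquad\ip x{f-y}\ge\Psi(\beta,y)-1.
\]
We will construct finitely many tuples such that, for large $\beta$, \eqref{eq:low} holds for all pairs $(\beta,y)$ and \eqref{eq:up} holds for local pairs. The lemma then follows by covering $\Sigma$ with finitely many of these balls and collecting their tuples.

Apply Lemma \ref{lem:limit} to $X_\beta=\{(x-\beta\omega,f):(x,f)\in X,\ \varphi(x)=\beta\}$, whose total space has the dimension of $X$. We obtain a limit $Z$ with $\dim Z\le d-1$ and a constant $c$, which stays fixed for the rest of the proof. We require $\delta\le c/8$. If $Z$ is empty, no pair with large $\beta$ is local, and no tuple is needed. Otherwise, put
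\begin{gather*}
w=\sup_{(h,f)\in Z}\ip\omega f,\qquad D(f)=w-\ip\omega f,\qquad m_0(y)=w-\ip\omega y,\\
J(h,f)=\ip h{f-y}-\beta D(f),\qquad M=\Psi(\beta,y)-\beta m_0(y)+1 .
\end{gather*}
Then $D\ge0$ on $Z$, and $\ip{\beta\omega+h}{f-y}=\beta m_0(y)+J(h,f)$. Passing between $X_\beta$ and $Z$ by Lemma \ref{lem:limit} changes this quantity by $O(\beta e^{-c\beta})$. So, for large $\beta$,
\begin{equation}\label{eq:JM}
J\le M\quad\text{on }Z\cap\{|h|\le c\beta\},
\end{equation}
and, if $(\beta,y)$ is local,
\begin{equation}\label{eq:near}
J\ge M-3\quad\text{at a point of }Z\cap\{|h|\le2\delta\beta\}.
\end{equation}
The function $\beta\mapsto\inf\{e^{|h|}:(h,f)\in Z,\ D(f)\le1/\beta\}$ is finite and definable. By (F3), some point of $Z$ has $\beta D(f)\le1$ and $|h|\le C\log\beta$. With \eqref{eq:JM}, this gives
\begin{equation}\label{eq:Mlow}
M\ge-C\log\beta .
\end{equation}

\emph{Step 2: points with $D=0$.} If $Z_0=Z\cap\{D=0\}$ is nonempty, we include the tuple $(m_0,0,\dots,0)$. It satisfies \eqref{eq:low}, by \eqref{eq:JM} at a fixed point of $Z_0$. Suppose that the point in \eqref{eq:near} lies in $Z_0$. We apply Lemma \ref{lem:descent} to $Z_0$, with $\phi=0$, $\Lambda=2$ and $R=c\beta/3$. It gives a point of $Z_0$ with $|h|\le C$ and $J\ge M-C$. Hence $M\le C$, and \eqref{eq:up} holds.

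\emph{Step 3: points with $D>0$.} We introduce $\sigma=-\log D(f)$ as a new coordinate and set
\[
Z_+=\{((\sigma,h),(0,f)):(h,f)\in Z,\ D(f)=e^{-\sigma}\}.
\]
This set is tame of dimension at most $d-1$, and $\sigma$ is bounded below on it. On $Z_+$, the function $J$ has the form required by Lemma \ref{lem:descent}, with $(0,y)$ in place of $y$, $\phi=\beta D$ and $\Lambda=C\beta$.

Suppose that the point in \eqref{eq:near} has $D>0$, and view it in $Z_+$. If $\sigma>c\beta/4$, we apply \eqref{eq:slide} to $Z_+$ in the direction $(1,0)$, with $r=\sigma$ and $r'=c\beta/4$. This is allowed if $\delta$ is small enough, and it changes $J$ by an exponentially small amount. In all cases, we obtain a point of $Z_+$ with $|(\sigma,h)|\le c\beta/3$ and $J\ge M-4$. By \eqref{eq:JM} and Lemma \ref{lem:descent}, there is then a point of $Z_+$ with
\begin{equation}\label{eq:small}
|(\sigma,h)|\le K\log\beta,\qquad J\ge M-K,
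\end{equation}
where $K\ge1$ does not depend on $(\beta,y)$. By \eqref{eq:Mlow}, this point has $\beta e^{-\sigma}\le C\log\beta$, so $\sigma\ge\frac12\log\beta$. It therefore belongs to the fixed tame set
\[
X'=Z_+\cap\{|(\sigma,h)|\le2K\sigma\}.
\]
If $\sigma$ is bounded on $X'$, the present case does not occur for large $\beta$, and the construction is complete.

\emph{Step 4: the induction hypothesis.} Otherwise, the induction hypothesis applies to $X'$, the linear form $\sigma$ and the set $\{0\}\times Q$. Let $\Psi'(\sigma,y)$ be the corresponding supremum, and let $(m'_{i,0},\dots,m'_{i,d-2})$ be its tuples, viewed as functions of $y$. We include the tuples $(m_0,m'_{i,0},\dots,m'_{i,d-2})$. By \eqref{eq:JM}, whether or not $(\beta,y)$ is local,
\begin{equation}\label{eq:inner}
M\ge\Psi'(\sigma',y)-1\qquad\text{for }\log\beta\le\sigma'\le2K\log\beta .
\end{equation}
Taking $\sigma'=\beta_1$ shows that the new tuples satisfy \eqref{eq:low}.

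It remains to prove \eqref{eq:up} when a point as in \eqref{eq:small} exists. Let $\sigma$ be its first coordinate. Choose $i$ such that the function $P(\sigma')=\sum_km'_{i,k}(y)\log_k\sigma'$ satisfies $\Psi'(\sigma,y)\le P(\sigma)+C$. Then
\begin{equation}\label{eq:MP}
M\le P(\sigma)-\beta e^{-\sigma}+C.
\end{equation}
Put $\gamma=m'_{i,0}(y)$, which is bounded. For $\frac12\log\beta\le\sigma'\le2K\log\beta$, we have
\[
P(\sigma')=P(\log\beta)+\gamma(\sigma'-\log\beta)+O(1).
\]
By \eqref{eq:low} for $\Psi'$, \eqref{eq:inner} at $\sigma'=2\sigma$, and \eqref{eq:MP}, we get $P(2\sigma)\le M+C\le P(\sigma)+C'$. Thus $\gamma\sigma\le C$. With $\xi=\sigma-\log\beta$, inequality \eqref{eq:MP} becomes
\[
M\le P(\log\beta)+\gamma\xi-e^{-\xi}+C.
\]
If $\xi\ge0$, then $\gamma\xi\le\max(0,\gamma\sigma)\le C$. If $\xi<0$, then $\gamma\xi-e^{-\xi}\le C|\xi|-e^{|\xi|}$, which is bounded above. Hence $M\le P(\log\beta)+C$, which gives \eqref{eq:up}.
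\end{proof}

\subsubsection{Perturbation of a matrix game}

The first-order term in the next lemma is due to Mills \cite{Mills}. We give a proof because we need a uniform remainder. We write $\val_{P\times Q}=\max_{p\in P}\min_{y\in Q}$.

\begin{lemma}\label{lem:game}
Let $P,Q$ be polytopes and let $A$ be a biaffine function on $P\times Q$. Let $P^\circ,Q^\circ$ be the polytopes of optimal strategies for $A$. For biaffine $E$, as $\|E\|=\max_{P\times Q}|E|\to0$,
\[
\val_{P\times Q}(A+E)=\val_{P\times Q}A+\val_{P^\circ\times Q^\circ}E+O(\|E\|^2).
\]
\end{lemma}

\begin{proof}
Let $v_0$ and $v_1$ be the two values on the right. Choose $p^\circ\in P^\circ$ with $E(p^\circ,\cdot)\ge v_1$ on $Q^\circ$. The function $E$ is $C\|E\|$-Lipschitz on $P\times Q$. Hoffman's bound gives $\max_pA(p,y)\ge v_0+c\dist(y,Q^\circ)$ on $Q$. So, for small $\|E\|$, we have $\max_pA(p,y)+E(p^\circ,y)\ge v_0+v_1$ for all $y\in Q$. By the minimax theorem, the linear system
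\[
p\in P,\qquad A(p,y)\ge v_0+v_1-E(p^\circ,y)\quad\text{for every vertex }y\text{ of }Q
\]
has a solution. Its matrix does not depend on $E$, and $p^\circ$ violates it by at most $2\|E\|$. Hence some solution has $|p-p^\circ|\le C\|E\|$. It satisfies $(A+E)(p,\cdot)\ge v_0+v_1-C\|E\|^2$ on $Q$. The reverse inequality follows by exchanging the players.
\end{proof}

\subsubsection{End of the proof}

Let $\beta=1/\eps$. The set $X=\{(x,f(x)):x\in\R_+^S\}$ is tame of dimension $S$, since $f(x)$ is a bounded rational function of real powers of the $e^{x_s}$. With $\varphi(x)=\sum_sx_s$, identity \eqref{eq:dual} reads
\[
\beta\bar W^{1/\beta}=\min_{y\in Q}\big(\beta\ip y\mu+\Psi(\beta,y)\big).
\]
Apply Lemma \ref{lem:main}, and let $P$ be the simplex of probability vectors on its tuples. Define
\[
A_0(p,y)=\ip y\mu+\sum_ip_im_{i,0}(y),\qquad A_k(p,y)=\sum_ip_im_{i,k}(y)\quad(1\le k<S).
\]
By \eqref{eq:low}, \eqref{eq:up} and the minimax theorem, for every ladder from a large $\beta$,
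\begin{equation}\label{eq:sandwich}
\val_{P\times Q}\Big(\sum_k\beta_kA_k\Big)-C\le\beta\bar W^{1/\beta}\le\val_{P\times Q}\Big(\sum_k(\log_k\beta)A_k\Big)+C.
\end{equation}

Let $P_0\times Q_0=P\times Q$. Recursively, let $\gamma_k$ be the value of $A_k$ on $P_k\times Q_k$, and let $P_{k+1},Q_{k+1}$ be the polytopes of optimal strategies of that game. We apply Lemma \ref{lem:game} on each $P_k\times Q_k$ in turn, with $A=A_k$ and $E=\sum_{j>k}(\beta_j/\beta_k)A_j$. Uniformly over ladders, this yields
\[
\val_{P\times Q}\Big(\sum_k\beta_kA_k\Big)=\sum_k\gamma_k\beta_k+O\Big(\sum_{k<S-1}\frac{\beta_{k+1}^2}{\beta_k}\Big)=\sum_k\gamma_k\beta_k+o(1).
\]
By \eqref{eq:sandwich}, the function $\beta\bar W^{1/\beta}-\sum_k\gamma_k\log_k\beta$ is bounded for large $\beta$. It is definable in $\R_{\exp}$ by \eqref{eq:dual}, so it has a limit $-\kappa_S$ by (F1). Lemma \ref{lem:stab} gives $\gamma_0=\bar W^0$. This proves \eqref{eq:expansion}, with $\kappa_k=-\gamma_k$ for $1\le k<S$.

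To find the signs, fix $1\le k<S$. Take the ladder with $\beta_k=2\log\beta_{k-1}$, and $\beta_j=\log\beta_{j-1}$ for all other $j\ge1$. Then $\beta_k=2\log_k\beta$, and $\beta_j=\log_j\beta+O(1)$ for $j\ne k$. Comparing the two ends of \eqref{eq:sandwich} gives $\gamma_k\log_k\beta\le C$, so $\kappa_k\ge0$. The converse statement was proved in Section \ref{ex:sharp}.

\subsection{Proof of Theorem \ref{thm:max}}

The bound follows from \eqref{eq:stab} and \eqref{eq:expansion}. For the convergence, let $\mathcal Z^\eps$ be the compact set of tuples $(p_j,\nu_j)_{1\le j\le S}$ of weights and beliefs such that $\sum_jp_j\delta_{\nu_j}\in\Op^\eps$. The set $\Op^\eps$ is a compact face of $\Tm$, and extreme points of $\Tm$ have at most $S$ atoms \cite{Winkler}. By the Krein-Milman theorem, $\Op^\eps$ is the closed convex hull of the image of $\mathcal Z^\eps$ under the Lipschitz map $(p_j,\nu_j)_j\mapsto\sum_jp_j\delta_{\nu_j}$.

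The family $(\mathcal Z^\eps)$ is definable in $\R_{\exp}$. By (F1), the $1$-Lipschitz functions $\dist(\cdot,\mathcal Z^\eps)$ converge pointwise as $\eps\to0$, hence uniformly on the compact set of all tuples. So the sets $\mathcal Z^\eps$ converge in Hausdorff distance. Since $d_1$ is jointly convex, taking closed convex hulls does not increase Hausdorff distances. The sets $\Op^\eps$ therefore converge to a nonempty compact set, which lies in $\Op^0$ by the bound.

\subsection{Proof of Theorem \ref{thm:select}}

Recall that $W^0=W$ here, and put $\alpha=\eps\log(1/\eps)$. By Theorem \ref{thm:value}, we have $(\bar W^\star-\bar W^\eps)/\alpha\to\kappa_1$.

We first check that $\chi(\nu,y)$ is well defined at a contact point. The plan given by Assumption \ref{asm}, together with a large multiple of $\tilde\nu$, satisfies \eqref{eq:margin}. For any feasible pair $(b,h)$ and small $\delta>0$, \eqref{eq:lex} gives $b\in\B^\star(\nu[\delta h])$. Hence $0\le\ip{y-V_b}{\nu[\delta h]}=\delta\ip{y-V_b}h$. The linear programs are thus bounded below, and the minimum is attained.

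\subsubsection{We have $\kappa_1\le\Xi(\tau)$ for every $\tau\in\Op^\star$}

Take prices $y^\eps$ of $W^\eps$ that converge, along a sequence $\eps\to0$, to some $y$. By Lemma \ref{lem:stab}, $y\in\mathcal Y$. Fix a contact point $\nu$ and a pair $(b,h)$ attaining $\chi(\nu,y)$.

We may assume that $\B^\star(\tilde\nu)=\{b\}$ for some $\tilde\nu$. Indeed, let $\bar b$ be the plan that Assumption \ref{asm} provides at $\nu[\delta h]$, for a small $\delta>0$. By \eqref{eq:lex}, $\bar b\in\B^\star(\nu)$ and $\ip{U_{\bar b}}h=\ip{U_b}h$. By \eqref{eq:margin}, $\bar b\in\G(\nu)$ and $(\bar b,h)$ is feasible. Since $\bar b$ is best for the sender at $\nu[\delta h]$, we have $\ip{V_{\bar b}}h\ge\ip{V_b}h$. So $\bar b$ can replace $b$.

Fix $\rho>0$, and put $h'=h+\rho\tilde\nu$ and $\nu_\eps=\nu[\alpha h']$. By \eqref{eq:weights} and \eqref{eq:margin}, plans outside $\G(\nu)$ have weight $O(\eps)$ at $\nu_\eps$, and the weight of $b$ tends to $1$. For $b'\in\G(\nu)$ we have $\ip{y-V_{b'}}{\nu_\eps}=\alpha\ip{y-V_{b'}}{h'}$. Therefore
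\[
\ip{y-y^\eps}{\nu_\eps}\le\ip y{\nu_\eps}-W^\eps(\nu_\eps)=\alpha\ip{y-V_b}{h'}+o(\alpha).
\]
Also $\ip{y-y^\eps}{\nu_\eps-\nu}=o(\alpha)$. Letting $\eps\to0$ and then $\rho\to0$, we obtain
\[
\limsup\ \ip{y-y^\eps}\nu/\alpha\le\chi(\nu,y).
\]
If $\tau\in\Op^\star$ has finite support, averaging gives $\kappa_1\le\int\chi(\nu,y)\,d\tau\le\Xi(\tau)$.

For a general $\tau\in\Op^\star$, we partition the contact points according to the pair $(\B^\star(\nu),\G(\nu))$. Each class is defined by linear equalities and inequalities, and $\chi(\cdot,y)$ is constant on it. Concentrating the mass of each class at its conditional mean preserves $\int\chi(\nu,y)\,d\tau$ and reduces to the finite case.

\subsubsection{We have $\Xi(\tau)\le\kappa_1$ for every $\tau\in\Op^{\lim}$}

Fix any $y\in\mathcal Y$ and put
\[
g_\eps(\nu)=\frac{\ip y\nu-W^\eps(\nu)}\alpha=\sum_b\theta_b(\nu/\eps)\frac{\ip{y-V_b}\nu}\alpha .
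\]
We have $\ip{y-V_b}\nu\ge-Cr_b(\nu)$ on $\PS$. If $\mathcal C_b$ is nonempty, this follows from Hoffman's bound, since the left side is nonnegative on $\mathcal C_b$. If $\mathcal C_b$ is empty, then $r_b$ has a positive minimum. By \eqref{eq:weights}, each term of $g_\eps$ is thus at least $-C\eps/\alpha$, which tends to $0$.

We claim that $\liminf g_\eps(\nu_\eps)\ge\chi(\nu,y)$ along any sequence $(\eps,\nu_\eps)\to(0,\nu)$. After extraction, we may assume that $g_\eps(\nu_\eps)$ has a finite limit and that $\theta_b(\nu_\eps/\eps)\to\bar\theta_b$ for all $b$. By Lemma \ref{lem:gamma}, $\nu$ is a contact point. Every term of $g_\eps(\nu_\eps)$ is bounded, so each $b'\in\B^\star(\nu)\setminus\G(\nu)$ has weight $O(\alpha)$. By \eqref{eq:weights}, such a plan satisfies $r_{b'}(\nu_\eps)\ge(1-o(1))\alpha$.

If $\bar\theta_b>0$, then $r_b(\nu_\eps)=O(\eps)$ and $b\in\G(\nu)$. For this $b$, the vector $h=\nu_\eps/\alpha$ satisfies \eqref{eq:margin} up to an error $o(1)$. The feasible right-hand sides of a linear system form a closed set, so \eqref{eq:margin} is feasible for $b$. Hoffman's bound then gives a solution within $o(1)$ of $h$. Hence $\ip{y-V_b}{\nu_\eps}/\alpha\ge\chi(\nu,y)-o(1)$. The terms with $\bar\theta_b=0$ are at least $-o(1)$, and summing over $b$ proves the claim.

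Finally, let $\tau^\eps\in\Op^\eps$ converge to $\tau\in\Op^{\lim}$ along a sequence $\eps\to0$. Skorokhod's representation, Fatou's lemma and the claim give
\[
\kappa_1=\lim\int g_\eps\,d\tau^\eps\ge\int\chi(\nu,y)\,d\tau(\nu).
\]
Taking the supremum over $y$ gives $\Xi(\tau)\le\kappa_1$. Since $\Op^{\lim}$ is a nonempty subset of $\Op^\star$, the theorem follows.

\begin{thebibliography}{99}
\bibitem{Ales} D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. \emph{Advances in Geometry}, 13, 2013.
\bibitem{AB} G. Anzellotti and S. Baldo. Asymptotic development by $\Gamma$-convergence. \emph{Applied Mathematics and Optimization}, 27, 1993.
\bibitem{BGV} J. Bolte, S. Gaubert, and G. Vigeral. Definable zero-sum stochastic games. \emph{Mathematics of Operations Research}, 40, 2015.
\bibitem{CL} Y. Chen and T. Lin. Persuading a behavioral agent: approximately best responding and learning. arXiv:2302.03719, 2023.
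\bibitem{CSM} R. Cominetti and J. San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Mathematical Programming}, 67, 1994.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84, 1996.
\bibitem{DG} R. Duboscq and F. de Gournay. Irrationality as a mean of regularization in Bayesian Persuasion. arXiv:2510.01759, 2025.
\bibitem{DK} P. Dworczak and A. Kolotilin. The persuasion duality. \emph{Theoretical Economics}, 19, 2024.
\bibitem{FHT} Y. Feng, C.-J. Ho, and W. Tang. Rationality-robust information design: Bayesian persuasion under quantal response. In \emph{Proceedings of SODA}, 2024.
\bibitem{FHTW} Y. Feng, C.-J. Ho, W. Tang, and T. Wei. Less rational, more transparent: censorship as (robustly) optimal disclosure. arXiv:2611.29456, 2026.
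\bibitem{GT} A. J. Goldman and A. W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
\bibitem{GHS} R. Gradwohl, F. Hu, and R. Smorodinsky. Robustness of persuasion to receiver preferences. arXiv:2605.28265, 2026.
\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.
\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101, 2011.
\bibitem{LC} T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.
\bibitem{LRS} E. Lipnowski, D. Ravid, and D. Shishkin. Perfect Bayesian persuasion. arXiv:2402.06765, 2024.
\bibitem{MP} R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 10, 1995.
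\bibitem{Miller} C. Miller. Expansions of the real field with power functions. \emph{Annals of Pure and Applied Logic}, 68, 1994.
\bibitem{Mills} H. D. Mills. Marginal values of matrix games and linear programs. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
\bibitem{Weed} J. Weed. An explicit analysis of the entropic penalty in linear programming. In \emph{Proceedings of COLT}, 2018.
\bibitem{Wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9, 1996.
\bibitem{Winkler} G. Winkler. Extreme points of moment sets. \emph{Mathematics of Operations Research}, 13, 1988.
\end{thebibliography}

\end{document}
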